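# A Short Proof of Asymptotic Linearity for the Cumulative Incidence Estimator Based on All Prevalent and Incident Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biobanks enroll people at varying ages, so their disease cases include prevalent cases, diagnosed before enrollment, as well as incident cases. Zucker and Gorfine (2026) introduced a cumulative incidence function (CIF) estimator that uses every case, and stated that it is asymptotically linear and normal. Their proof relies on Donsker classes and on almost-sure uniform rates for kernel and product-limit estimators. We give a short proof that uses only the inequalities of Bernstein, Doob and Lenglart and one application of Hoeffding's projection theorem. It allows a wider range of kernels and bandwidths. We also show that the original statement is false without an integrability condition at the minimum recruitment age. This condition, which we assume, is equivalent to finiteness of the variance appearing in the theorem.

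**Keywords:** Survival analysis, left truncation, illness-death model, Beran estimator, influence function

## 1. Introduction

### 1.1 Setup and Related Works

This paper concerns large-sample theory for estimating disease incidence from a biobank. In the illness-death model, a person is diagnosed at age $T_1$ and dies at age $T_2$, with $T_1=\infty$ if death comes first. Recruitment takes place between ages $R_L$ and $R_U$, and follow-up extends to an age $\tau>R_U$. The target is the CIF among those who survive to $R_L$,

$$
G_1(t)=\Pr(T_1\le t,\ T_2>T_1\mid T_2>R_L),\qquad t\le\tau .
$$

The estimator of Aalen and Johansen (1978), adjusted for delayed entry, discards prevalent cases. The weighted estimators of Chang and Tzeng (2006), Vakulenko-Lagun et al. (2017) and Gorfine et al. (2025) admit them, but give mass only to cases whose death is observed. Zucker and Gorfine (2026), hereafter ZG, give mass to all cases. Their weights combine two Kaplan–Meier estimators with the kernel estimator of Beran (1981).

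The main theorem of ZG is an i.i.d. representation of the estimation error, and theirs is the only proof we know. It splits the error repeatedly into subterms. These are controlled by uniform bounds for kernel moments, several Donsker and equicontinuity arguments, the uniform rate of Van Keilegom and Akritas (1999), and the strong representation of Lo and Singh (1986). Our proof needs none of these results.

Several ideas that we use come from earlier work. From ZG we keep the treatment of the linear Beran term as a martingale plus a drift, in a filtration that reveals all diagnosis ages at the start, followed by Lenglart's inequality. Martingale methods for Beran's estimator appear in McKeague and Utikal (1990). Lopez (2011) gives i.i.d. representations for related Beran-weighted integrals. Stute and Wang (2008) treat truncated data by cutting off the tails and projecting a V-statistic, and we do the same.

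The statement of ZG needs one repair. Their proof takes the at-risk probability to be bounded away from zero, but under their assumptions it tends to zero at age $R_L$. We use instead the weaker integrability condition of Woodroofe (1985).

### 1.2 Contributions

The paper does three things.

1. It gives a short, self-contained proof of the theorem of ZG. The three estimated survival functions enter a single exponent, which is expanded once. This requires the Beran error only to be bounded and small in mean square, so no uniform rate is needed. One union bound and one V-statistic replace the empirical process arguments.
2. It widens the range of the bandwidth exponent from $(1/4,1/3)$ to $(1/4,1/2)$, removes the smoothness conditions on the kernel, and makes boundary correction optional. It also corrects the formula for the influence function.
3. It shows that the added integrability condition cannot be omitted, and that it excludes only cases of infinite variance.

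## 2. The CIF Estimator

### 2.1 Preliminaries

From now on, $\Pr$ denotes population probability given $T_2>R_L$. Under $\Pr$, the pair $(T_1,T_2)$, the recruitment age $R\in[R_L,R_U]$ and the follow-up length $W$ are independent. The pair is absolutely continuous apart from the atom at $T_1=\infty$, and $T_1<T_2$ when $T_1$ is finite. The supports of $R$ and $T_1$ have minima $R_L$ and $t_0$. We use the following notation.

- $f$ is the density of $T_1$, and $F(u)=\Pr(R<u)$.
- $S_2,\lambda_2$ and $S_W,\lambda_W$ are the survival and hazard functions of $T_2$ and $W$.
- $S(u|v)$, $\lambda(u|v)$ and $\Lambda(u|v)$ are the survival, hazard and cumulative hazard functions of $T_2$ given $T_1=v$. Thus $\lambda(u|v)=0$ for $u<\max(v,R_L)$.

A person is recruited only if $R\le T_2$. Put $a=\Pr(R\le T_2)$, and let $P$ and $E$ refer to the law given this event. The data are $n$ independent copies $O_i$ of $O=(R,V_1,V_2,\delta_1,\delta_2)$ under $P$, where

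$$
V_2=\min(T_2,R+W),\qquad V_1=\min(T_1,V_2),\qquad \delta_k=I(T_k\le R+W).
$$

Let $N(u)=\delta_2I(V_2\le u)$ and $Y(u)=I(R<u\le V_2)$. Define

$$
b(v,r)=\frac{S(r|v)\,S_W((v-r)_+)}{S_2(r)},\qquad B(v)=E\,b(v,R).
$$

Since $P(R\in dr)=a^{-1}S_2(r)\Pr(R\in dr)$, we have

$$
P(\delta_1=1,V_1\in dv)=\frac{f(v)\,dv}{a}\int S(r|v)S_W((v-r)_+)\Pr(R\in dr)=f(v)B(v)\,dv. \tag{1}
$$

Hence $G_1(t)=E[\delta_1I(V_1\le t)/B(V_1)]$.

### 2.2 The Estimator of Zucker and Gorfine

Let $\widehat S_2$ be the Kaplan–Meier estimator based on $(N_i,Y_i)$, and let $\widehat S_W$ be the one based on $(V_{2i}-R_i,1-\delta_{2i})$. For kernel weights $K_h$ with bandwidth $h=h_n$, put

$$
\widehat\Lambda(r|v)=\int_{(v,r]}\frac{\sum_m\delta_{1m}K_h(v,V_{1m})\,dN_m(u)}{\sum_m\delta_{1m}K_h(v,V_{1m})\,Y_m(u)},
$$

which is zero for $r\le v$. The estimator of ZG is

$$
\widehat G_1(t)=\frac1n\sum_{i=1}^n\frac{\delta_{1i}I(V_{1i}\le t)}{\widehat B(V_{1i})},\qquad
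\widehat B(v)=\frac1n\sum_{j=1}^n\frac{e^{-\widehat\Lambda(R_j|v)}\,\widehat S_W((v-R_j)_+)}{\widehat S_2(R_j)} .
$$

**Theorem 1.** *Suppose that Assumptions A1–A8 of the Supplementary Material hold, and fix $t\in[t_0,\tau]$. Then*

$$
\widehat G_1(t)-G_1(t)=\frac1n\sum_{i=1}^nU_i(t)+o_P(n^{-1/2}),
$$

*where the $U_i(t)$, given in (S.10), are i.i.d. with mean zero and finite variance $\sigma^2(t)$ and do not depend on the kernel or the bandwidth. In particular, $\sqrt n\{\widehat G_1(t)-G_1(t)\}\to N(0,\sigma^2(t))$ in distribution.*

Assumptions A1–A7 are those of ZG, some in weaker form. We read their condition that $f$ be differentiable as including a bounded derivative, since their uniform $O(h)$ bound on the first kernel moment uses this. Assumption A8 is discussed in Section 3.

The weights may be $K_h(v,x)=h^{-1}\mathcal K((x-v)/h)$ for any bounded symmetric density $\mathcal K$ on $[-1,1]$. For $v<t_0+h$, ZG follow Jones (1993) and replace $\mathcal K(\xi)$ by

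$$
\frac{(m_2-m_1\xi)\,\mathcal K(\xi)}{m_0m_2-m_1^2},\qquad m_k=\int_{-1}^{(v-t_0)/h}\xi^k\mathcal K(\xi)\,d\xi . \tag{2}
$$

Theorem 1 holds with or without this correction.

## 3. The Condition at the Minimum Recruitment Age

Assumption A8 is Woodroofe's condition,

$$
\int_{R_L}^{R_U}\frac{\lambda_2(u)}{F(u)}\,du<\infty . \tag{3}
$$

It limits mortality at ages where almost nobody has yet been recruited. Woodroofe (1985) showed that the product-limit estimator can lose root-$n$ convergence without it. The same difficulty arises here.

**Theorem 2.**

*(a) Assume A1–A7 and $0<G_1(t)<1$. Then $EU_1(t)^2<\infty$ if and only if (3) holds.*

*(b) For every sequence of estimators of $G_1(\tau)$, there is a model satisfying all the assumptions listed by ZG under which the estimation error is not $o_P(n^{-1/3})$.*

By (b), the theorem of ZG is false as printed. By (a), adding (3) amounts to requiring that the variances $\sigma^2(t)$ in its conclusion exist. The proof is in Section S2 and is not needed for Theorem 1.

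## 4. Concluding Remarks

We have derived the i.i.d. representation of the ZG estimator from classical inequalities and a single projection. The proof does not use the density of $R$. It therefore also covers recruitment with an atom at $R_L$, in which case (3) is automatic. When $R$ has a bounded density and $\lambda_2$ is bounded away from zero near $R_L$, condition (3) fails and the influence function has infinite variance. We do not determine the limit law in that case.

---

# Supplementary Material

## S1. Proof of Theorem 1

### Preliminaries

Fix $t$, and write $G=G_1(t)$, $\tau^*=\tau-R_L$, and

$$
X_i=V_{1i},\qquad d_i=\delta_{1i}I(X_i\le t),\qquad w_{ij}=\frac{d_i\,b(X_i,R_j)}{B(X_i)^2},\qquad
\gamma(u,v)=\frac{E[b(v,R)I(R\ge u)]}{B(v)\,b(v,u)} .
$$

The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is large. The supremum norm is $\|\cdot\|$, and a bar denotes a sample mean. Integrals in $u$ run over $(R_L,R_U]$ unless stated otherwise.

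Besides basic counting process calculus, we use three classical results.

- **Bernstein's inequality.** If $\xi_1,\dots,\xi_n$ are i.i.d. with mean zero, variance $s^2$ and $|\xi_i|\le\kappa$, then $P(|\bar\xi|>\eta)\le2\exp\{-n\eta^2/(2s^2+2\kappa\eta/3)\}$.
- **Doob's and Lenglart's inequalities** (for the latter, see Andersen et al., 1993, (2.5.18)). Let $Z$ be a square-integrable martingale starting at zero, with terminal predictable variation $\langle Z\rangle$. Then $E\|Z\|^2\le4E\langle Z\rangle$, and $P(\|Z\|>\eta)\le\epsilon/\eta^2+P(\langle Z\rangle>\epsilon)$ for all $\epsilon,\eta>0$.
- **Hoeffding's projection theorem** (Hoeffding, 1948; Serfling, 1980, Chapter 5). Let $\psi$ be a fixed function with $E\psi(O_i,O_j,O_m)^2<\infty$ for all $i,j,m$. Put $\psi_0=E\psi(O_1,O_2,O_3)$ and $\psi_k(o)=E[\psi(O_1,O_2,O_3)\mid O_k=o]$. Then

$$
\frac1{n^3}\sum_{i,j,m}\psi(O_i,O_j,O_m)=\psi_0+\frac1n\sum_{i=1}^n\sum_{k=1}^3\{\psi_k(O_i)-\psi_0\}+o_P(n^{-1/2}).
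$$

### Assumptions

The numbering follows ZG. Let $\mathcal X=[t_0,R_U+\varepsilon]$, where $0<\varepsilon\le\tau-R_U$.

**A1.** For $v\ge t_0$, we have $|K_h(v,x)|\le Ch^{-1}I(|x-v|\le h)$ and $\int_{t_0}^\infty K_h(v,x)\,dx\ge c$. For $v\ge t_0+h$, we have $K_h(v,x)=h^{-1}\mathcal K((x-v)/h)$, where $\mathcal K$ is symmetric with integral one.

**A2.** $n^\nu h$ has a finite positive limit for some $\nu\in(1/4,1/2)$.

**A3.** $R$ and $W$ have densities, that of $W$ being bounded on $[0,\tau^*]$. On $\mathcal X$, $f$ is Lipschitz and $f\ge c$.

**A4.** $B\ge c$ on $[t_0,\tau]$.

**A5.** $\lambda(u|v)$ and its first two derivatives in $v$ are bounded over $u\le R_U$, $v\in\mathcal X$.

**A6.** $S_2(\tau)>0$ and $S_W(\tau^*)>0$.

**A7.** $S(R_U|v)\ge c$ for $v\in\mathcal X$.

**A8.** $\int\lambda_2(u)/F(u)\,du<\infty$.

The weights of Section 2.2 satisfy A1. Without correction, their integral over $x\ge t_0$ is at least $1/2$. The denominator in (2) is a positive continuous function of $(v-t_0)/h\in[0,1]$, so (2) is bounded. The corrected weights integrate to $1$ if $\xi=(v-x)/h$, and to $(m_0m_2+m_1^2)/(m_0m_2-m_1^2)\ge1$ if $\xi=(x-v)/h$.

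We record some consequences. By A6 and A7, $c\le b\le C$ on $[t_0,\tau]\times[R_L,R_U]$, so $w_{ij}$ and $\gamma$ are bounded. For $u\in(R_L,R_U]$ and $x\in\mathcal X$, independence gives

$$
y(u):=EY(u)=a^{-1}S_2(u)\Pr(R<u\le R+W),\qquad cF\le y\le CF, \tag{S.1}
$$

$$
E[\delta_1Y(u);\,V_1\in dx]=F(u)\,p(u,x)\,dx, \tag{S.2}
$$

where

$$
p(u,x)=a^{-1}f(x)\,S(u|x)\,\Pr\{R+W\ge\max(u,x)\mid R<u\}.
$$

Each factor of $p$ lies between two positive constants and is Lipschitz in $x$, uniformly in $u$. Hence the same is true of $p$. Comparing with (S.1),

$$
F(u)\,p(u,x)=f(x)\,b(x,u)\,y(u)\qquad(x<u). \tag{S.3}
$$

Deaths after diagnosis are among all deaths, so $\int f(x)S(u|x)\lambda(u|x)\,dx\le S_2(u)\lambda_2(u)$. Therefore, for almost every $u\le R_U$,

$$
\int_{\mathcal X}\lambda(u|x)\,dx\le C\lambda_2(u). \tag{S.4}
$$

### Supporting Propositions

The first proposition is a version of the standard Kaplan–Meier expansion (compare Keiding and Gill, 1990). Its notation is generic, and its integrals run over the interval in the statement.

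**Proposition 1.** *Let $(N_i,Y_i)$ be i.i.d. counting and at-risk processes on a bounded interval, where $N_i$ has at most one jump and intensity $Y_i\lambda$. Suppose that $y=EY_i>0$ and $\int\lambda/y<\infty$. Let $\widehat S$ be the Kaplan–Meier estimator of $S(s)=\exp(-\int^s\lambda)$, and put $\zeta_i(s)=\int^s(dN_i-Y_i\lambda\,du)/y$. Then*

$$
E\|\zeta_i\|^2<\infty,\qquad\|\bar\zeta\|=O_P(n^{-1/2}),\qquad\|\log(S/\widehat S)-\bar\zeta\|=o_P(n^{-1/2}).
$$

*Proof.* The first two claims follow from Doob's inequality. Set $\bar Y^{-1}=0$ when $\bar Y=0$. Since $n\bar Y$ is binomial and $k^{-2}\le6/\{(k+1)(k+2)\}$ for $k\ge1$, we have $E\bar Y^{-2}\le6/y^2$, and so $E\bar Y^{-1}\le3/y$. The Nelson–Aalen estimator $\widehat\Lambda=\int\bar Y^{-1}d\bar N$ satisfies

$$
\widehat\Lambda+\log S-\bar\zeta=\int(\bar Y^{-1}-y^{-1})(d\bar N-\bar Y\lambda\,du)-\int I(\bar Y=0)\lambda\,du .
$$

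The norm of the last term has mean $\int(1-y)^n\lambda\le n^{-1}\int\lambda/y$. The squared norm of the martingale term has mean at most $4n^{-1}\int E[(\bar Y^{-1}-y^{-1})^2\bar Y]\lambda$. For each $u$, the variable in brackets tends to zero almost surely. It is at most $\bar Y^{-1}+\bar Y/y^2$, which is bounded in $L^2$. Its mean therefore tends to zero and is at most $4/y$. By dominated convergence, the martingale term is $o_P(n^{-1/2})$.

Finally, $E\sum(\Delta\widehat\Lambda)^2=n^{-1}\int E[\bar Y^{-1}]\lambda=O(1/n)$. So with probability tending to one all jumps are at most $1/2$, and then $\|\log\widehat S+\widehat\Lambda\|\le\sum(\Delta\widehat\Lambda)^2$. ∎

Proposition 1 applies to $\widehat S_2$ on $(R_L,R_U]$, by (S.1) and A8. It also applies to $\widehat S_W$ on $[0,\tau^*]$. There the at-risk probability is at least $S_W(\tau^*)P(T_2-R\ge\tau^*)$, which is positive because $S_2(\tau+\eta)F(R_L+\eta)>0$ for small $\eta>0$. Denote the resulting processes by $\zeta_{2i}$ and $\zeta_{Wi}$.

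Kernel averages will be needed only at points determined by the data. For these a union bound suffices.

**Proposition 2.** *Suppose that $|\phi_n(O,\theta)|\le C\sqrt n/h$ and $E|\phi_n(O,\theta)|\le C$ for every $\theta$, and put $e_n(\theta)=E\phi_n(O,\theta)$. Let $\Theta_n$ be a list of $O(n^2)$ random points, each a function of at most two specified observations. Then*

$$
\max_{\theta\in\Theta_n}\Big|\frac1n\sum_m\phi_n(O_m,\theta)-e_n(\theta)\Big|=o_P(1).
$$

*Proof.* Condition on the observations that determine $\theta$. They contribute $O(1/(\sqrt nh))=o(1)$. The other terms are i.i.d., with size and variance at most $C\sqrt n/h$. By Bernstein's inequality, a deviation of any fixed size has probability at most $2e^{-c\sqrt nh}$. This is $o(n^{-2})$ by A2. ∎

We turn to the Beran estimator. Let $\mathcal I=\{i:\delta_{1i}=1,\ X_i\le R_U\}$. For $r\in[R_L,R_U]$, put $\Delta_i(r)=\widehat\Lambda(r|X_i)-\Lambda(r|X_i)$ if $i\in\mathcal I$, and $\Delta_i(r)=0$ otherwise.

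Consider the filtration that reveals all $(T_{1m},R_m,W_m)$ initially and then follows the $N_m$. Given these variables, $T_{2m}$ has hazard $\lambda(u|T_{1m})$ at ages $u>R_m$. Hence

$$
dM_m(u)=\delta_{1m}\{dN_m(u)-Y_m(u)\lambda(u|X_m)\,du\}
$$

defines orthogonal martingales on $[R_L,R_U]$, and these vanish for $m\notin\mathcal I$. The set $\mathcal I$, the ages $X_i$ for $i\in\mathcal I$, and all $w_{ij}$ are known initially. By (S.2), (S.4) and A8,

$$
E\int\frac{d\langle M_m\rangle}{F^2}\le C\int\frac{\lambda_2}{F}\,du<\infty. \tag{S.5}
$$

**Proposition 3.**

*(a)* $\max_i\|\Delta_i\|=O_P(1)$.

*(b)* $n^{-1}\sum_i\|\Delta_i\|^2=o_P(n^{-1/2})$.

*(c)* $\displaystyle\frac1{n^2}\sum_{i,j}w_{ij}\Delta_i(R_j)=\frac1n\sum_md_m\int\frac{\gamma(u,X_m)}{y(u)}\,dM_m(u)+o_P(n^{-1/2})$.

*Proof of (a).* Let $u_n=\inf\{u:F(u)\ge n^{-1/2}\}$, so that $u_n\to R_L$. For $i\in\mathcal I$, write $k_{im}=\delta_{1m}K_h(X_i,X_m)$ and

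$$
A_i(u)=\frac1{nF(u)}\sum_mk_{im}Y_m(u).
$$

Let $\mathcal E_n$ be the event that no death is observed by age $u_n$ and that, for every $i\in\mathcal I$,

$$
A_i\ge c_0\ \text{ on }(u_n,R_U],\qquad
\frac1{nh}\sum_m\delta_{1m}I(|X_m-X_i|\le h)\Big(1+\int_{u_n}^{R_U}\frac{dN_m}F\Big)\le C_0. \tag{S.6}
$$

We claim that $P(\mathcal E_n)\to1$ for suitable positive constants $c_0$ and $C_0$. The expected number of deaths observed by $u_n$ is at most

$$
Cn\int_{R_L}^{u_n}F\lambda_2\,du\le C\int_{R_L}^{u_n}\frac{\lambda_2}F\,du\to0 .
$$

The function $FA_i$ is a left-continuous step function and $F$ is nondecreasing. So the first bound in (S.6) needs checking only at those of the points $R_m,V_{2m},R_U$ that lie in $(u_n,R_U]$. Now replace $X_i$ by a fixed $v$. By (1), (S.2), A1 and A5, the terms of both averages have size at most $C\sqrt n/h$ and absolute mean at most $C$. The mean of the first average is

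$$
\int_{\mathcal X}K_h(v,x)p(u,x)\,dx=p(u,v)\int_{\mathcal X}K_h(v,x)\,dx+O(h)\ge c .
$$

Proposition 2 proves the claim. On $\mathcal E_n$,

$$
|\widehat\Lambda(r|X_i)|\le\frac1{c_0n}\sum_m|k_{im}|\int_{u_n}^{R_U}\frac{dN_m}F\le C .
$$

Since $\Lambda$ is bounded, $\max_i\|\Delta_i\|\le C$ on $\mathcal E_n$.

*Proof of (b).* For $i\in\mathcal I$, define the bounded predictable process

$$
q_i(u)=\frac{I\{u>\max(X_i,u_n)\}}{\max\{A_i(u),c_0\}},
$$

and put

$$
Z_i(r)=\frac1n\sum_mk_{im}\int_{R_L}^r\frac{q_i}F\,dM_m,\qquad
D_i(u)=\frac1{nF(u)}\sum_mk_{im}Y_m(u)\{\lambda(u|X_m)-\lambda(u|X_i)\}.
$$

Splitting each $dN_m$ into martingale and compensator gives, on $\mathcal E_n$,

$$
\Delta_i(r)=Z_i(r)+\int_{R_L}^rq_iD_i\,du-\Lambda(\min(r,u_n)\,|\,X_i).
$$

Thus $\|\Delta_i-Z_i\|\le\beta_i:=c_0^{-1}\int|D_i|\,du+\Lambda(u_n|X_i)$ on $\mathcal E_n$. We show that

$$
E\,\frac1n\sum_{i\in\mathcal I}\|Z_i\|^2=O\Big(\frac1{nh}\Big),\qquad E\,\frac1n\sum_{i\in\mathcal I}\beta_i=o(n^{-1/2}). \tag{S.7}
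$$

Given $O_m$, the mean of $n^{-1}\sum_{i\in\mathcal I}k_{im}^2$ is at most $C/h+C/(nh^2)\le C/h$. Doob's inequality and (S.5) then give the first bound.

For the second bound, (1), (S.4) and A8 show that the terms $\Lambda(u_n|X_i)$ contribute at most

$$
C\int_{R_L}^{u_n}\lambda_2\,du\le Cn^{-1/2}\int_{R_L}^{u_n}\frac{\lambda_2}F\,du=o(n^{-1/2}).
$$

The term $m=i$ of $D_i$ is zero. So, given $i\in\mathcal I$ and $X_i=v$, the variable $D_i(u)$ is a sum of $n-1$ i.i.d. terms. Put $g(x)=\lambda(u|x)-\lambda(u|v)$. By (S.2), the conditional mean $e(u,v)$ and variance $s^2(u,v)$ of $D_i(u)$ satisfy

$$
|e(u,v)|\le\Big|\int_{\mathcal X}K_h(v,x)p(u,x)g(x)\,dx\Big|,\qquad
s^2(u,v)\le\frac C{nh^2F(u)}\int_{\mathcal X}I(|x-v|\le h)\,g(x)^2dx .
$$

For $|x-v|\le h$ we have $p(u,x)g(x)=p(u,v)g'(v)(x-v)+O(h^2)$. Symmetry of $\mathcal K$ gives $|e(u,v)|\le Ch^2+ChI(v<t_0+h)$. Integrating over $v\in[t_0,R_U]$, we get $\iint|e|\,dv\,du=O(h^2)$.

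For the same $x$ we have $g(x)^2\le Ch\min\{h,\lambda(u|x)+\lambda(u|v)\}$. By (S.4), A8 and dominated convergence,

$$
\iint s^2\,dv\,du\le\frac Cn\int\frac{\min\{h,\lambda_2(u)\}}{F(u)}\,du=o(1/n).
$$

By Cauchy–Schwarz, the terms $\int|D_i|$ contribute at most $C\iint(|e|+s)=O(h^2)+o(n^{-1/2})$. Since $\nu>1/4$, this proves (S.7).

On $\mathcal E_n$, part (a) gives $\|\Delta_i\|\le\|Z_i\|+\min(\beta_i,C)$, and so $\|\Delta_i\|^2\le2\|Z_i\|^2+C\beta_i$. Now (b) follows from (S.7) and $\nu<1/2$.

*Proof of (c).* By (S.7) and the boundedness of $w_{ij}$, we may replace $\Delta_i$ by $Z_i$. Interchanging the sums then turns the left side of (c) into $n^{-1}\sum_{m\in\mathcal I}\int H_{nm}F^{-1}dM_m$, where

$$
H_{nm}(u)=\frac1n\sum_{i\in\mathcal I}k_{im}\,q_i(u)\Big\{\frac1n\sum_jw_{ij}I(R_j\ge u)\Big\}.
$$

This process is predictable, and $|H_{nm}|\le C$ on $\mathcal E_n$ by (S.6).

To find its limit, fix $u$ and $m$. We may suppose that $m\in\mathcal I$, $t_0<X_m<u$ and $X_m\ne t$, since almost surely the other cases carry no $\langle M_m\rangle$-mass. Only indices $i$ with $|X_i-X_m|\le h$ contribute, and for large $n$ these have $t_0+h\le X_i<u$. Proposition 2 and continuity give, in probability and uniformly over these $i$,

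$$
q_i(u)\to\frac1{p(u,X_m)},\qquad
\frac1n\sum_jw_{ij}I(R_j\ge u)\to\frac{d_m\gamma(u,X_m)\,b(X_m,u)}{B(X_m)} .
$$

In the same way, $n^{-1}\sum_{i\in\mathcal I}k_{im}\to f(X_m)B(X_m)$ by (1). Also $n^{-1}\sum_{i\in\mathcal I}|k_{im}|\le C$ on $\mathcal E_n$. Multiplying the three limits and using (S.3), we find that $H_{nm}(u)$ converges in probability to the bounded quantity

$$
H_m(u)=d_m\gamma(u,X_m)F(u)/y(u).
$$

Let $Q_n$ be the predictable variation of $n^{-1/2}\sum_m\int(H_{nm}-H_m)F^{-1}dM_m$. By exchangeability,

$$
E[Q_nI(\mathcal E_n)]=E\int I(\mathcal E_n)(H_{n1}-H_1)^2\,\frac{d\langle M_1\rangle}{F^2}.
$$

This tends to zero by bounded convergence for the finite measure in (S.5). Hence $Q_n=o_P(1)$, and Lenglart's inequality gives (c). ∎

### Main Proof of Theorem 1

Sums and maxima over $i$ in this paragraph and the next are restricted to $d_i=1$. Write $b_{ij}=b(X_i,R_j)$, $B_i=B(X_i)$ and $\widehat B_i=\widehat B(X_i)$. Then $\widehat B_i=n^{-1}\sum_jb_{ij}e^{-L_{ij}}$, where

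$$
L_{ij}=\Delta_i(R_j)+\log\frac{S_W}{\widehat S_W}\big((X_i-R_j)_+\big)-\log\frac{S_2}{\widehat S_2}(R_j).
$$

By Propositions 1 and 3(a, b),

$$
\max_{i,j}|L_{ij}|=O_P(1),\qquad \frac1{n^2}\sum_{i,j}L_{ij}^2=o_P(n^{-1/2}). \tag{S.8}
$$

The first bound shows that, uniformly in $i$ and $j$,

$$
1/\widehat B_i=O_P(1),\qquad |e^{-L_{ij}}-1|\le O_P(1)|L_{ij}|,\qquad |e^{-L_{ij}}-1+L_{ij}|\le O_P(1)L_{ij}^2 .
$$

Conditioning on $O_i$ gives $E[d_i(n^{-1}\sum_jb_{ij}-B_i)^2]\le C/n$. Together with (S.8), this yields $n^{-1}\sum_i(\widehat B_i-B_i)^2=o_P(n^{-1/2})$. Averaging the identity

$$
\frac1{\widehat B_i}=\frac2{B_i}-\frac{\widehat B_i}{B_i^2}+\frac{(\widehat B_i-B_i)^2}{B_i^2\widehat B_i}
$$

therefore gives

$$
\widehat G_1(t)=\frac1{n^2}\sum_{i,j}\Big(\frac{2d_i}{B_i}-w_{ij}+w_{ij}L_{ij}\Big)+o_P(n^{-1/2}). \tag{S.9}
$$

Proposition 3(c) handles the part of (S.9) that contains $\Delta_i$. By Proposition 1, the rest equals $n^{-3}\sum_{i,j,m}\psi(O_i,O_j,O_m)+o_P(n^{-1/2})$, with

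$$
\psi(O_i,O_j,O_m)=\frac{2d_i}{B_i}-w_{ij}+w_{ij}\big\{\zeta_{Wm}((X_i-R_j)_+)-\zeta_{2m}(R_j)\big\}.
$$

This function does not depend on $n$ and is bounded by $C(1+\|\zeta_{Wm}\|+\|\zeta_{2m}\|)$, so Hoeffding's theorem applies. Introduce the measure

$$
\mu(dv,dr)=I(v\le t)\,\frac{b(v,r)}{B(v)}\,f(v)\,dv\,P(R\in dr),
$$

which has total mass $G$. Using (1) and the fact that the $\zeta$'s have mean zero, we obtain $\psi_0=G$ and

$$
\psi_1(O_i)=\frac{d_i}{B_i},\qquad
\psi_2(O_i)=2G-\int_{t_0}^t\frac{b(v,R_i)}{B(v)}f(v)\,dv,
$$

$$
\psi_3(O_i)=G+\int\{\zeta_{Wi}((v-r)_+)-\zeta_{2i}(r)\}\,\mu(dv,dr).
$$

The representation in Theorem 1 follows, with

$$
\begin{aligned}
U_i(t)={}&\frac{d_i}{B(X_i)}-\int_{t_0}^t\frac{b(v,R_i)}{B(v)}f(v)\,dv\\
&+\int\{\zeta_{Wi}((v-r)_+)-\zeta_{2i}(r)\}\,\mu(dv,dr)+d_i\int\frac{\gamma(u,X_i)}{y(u)}\,dM_i(u).
\end{aligned} \tag{S.10}
$$

These variables are i.i.d., have mean zero, and involve neither $\mathcal K$ nor $h$. Their variance is finite by Proposition 1, (S.1) and (S.5). The central limit theorem completes the proof. ∎

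Formula (S.10) corrects that of ZG in two respects. The signs of their last four terms are reversed here, because the minus sign in their decomposition $D_2=-D_{21}+D_{22}$ is lost in their final display. Also, the risk set in $\zeta_{2i}$ accounts for delayed entry.

## S2. Proof of Theorem 2

**(a)** Sufficiency is part of Theorem 1. For necessity, note that (S.10) is defined pathwise even without A8, since $F(R_i)>0$ almost surely. If the death of subject $i$ is observed at age $u\le R_U$, then

$$
U_i(t)=\frac{d_i\gamma(u,X_i)-\mu\{r\ge u\}}{y(u)}+O\Big(1+\int_{R_i}^u\frac{1+\lambda_2(s)}{F(s)}\,ds\Big).
$$

As $u\downarrow R_L$, we have $\mu\{r\ge u\}\to G\in(0,1)$, and $\gamma(u,v)\to1$ uniformly in $v<u$. So the numerator stays away from zero whether $d_i$ is 0 or 1. If also $F(R_i)\ge F(u)/2$, the error term is $o(1/F(u))$. In that case $|U_i(t)|\ge c/F(u)$ for $u\le R_L+\eta$, with some fixed $\eta>0$.

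Observed deaths at age $u$ with $F(R_i)\ge F(u)/2$ have subdensity at least $cF(u)\lambda_2(u)$. Hence

$$
EU_i(t)^2\ge c\int_{R_L}^{R_L+\eta}\frac{\lambda_2}F\,du,
$$

which is infinite when (3) fails.

**(b)** We use the two-point method of Le Cam (1973). Measure age from $R_L$. Take $R_U=1$, $\tau=2$, $F(u)=u^3$ on $[0,1]$, and $W$ exponential. For $\theta\in\{0,1\}^{\mathbb N}$, let $\lambda_2=\theta_k$ on $(2^{-k},2^{1-k}]$, $k\ge1$. Those who die by age 1 are free of disease. The survivors have independent $T_1\sim U[1,2]$ and $T_2\sim U[3,4]$.

All densities are bounded, $f$ is a positive constant on $[1,2]$, and $\lambda(u|v)=0$ for $u\le1$. Also $S_2(2)$ and $S_W(2)$ are positive. So the assumptions of ZG hold. The target is $G_\theta=\exp(-\sum_k\theta_k2^{-k})$.

Let $\theta'$ be $\theta$ with its $k$th digit flipped. Then $|G_\theta-G_{\theta'}|\ge2^{-k}/e$. The two laws of a recruited subject agree conditionally on $T_2>2^{1-k}$. Under either law, the complementary event has probability at most $a^{-1}F(2^{1-k})\,2^{1-k}\le C\,16^{-k}$. For $n=8^k$, the two laws of the sample are therefore within $C\,2^{-k}$ in total variation.

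Given estimators $\widetilde G_n$, put $\pi_k(\theta)=P_\theta(|\widetilde G_n-G_\theta|\ge n^{-1/3}/6)$ with $n=8^k$. No value is within $n^{-1/3}/6$ of both targets, so

$$
\pi_k(\theta)+\pi_k(\theta')\ge1-C\,2^{-k}.
$$

Averaging over independent fair digits gives $\liminf_k\int\pi_k(\theta)\,d\theta\ge1/2$. By dominated convergence, there is a $\theta$ for which $\pi_k(\theta)$ does not tend to zero. ∎
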